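# HOW MUCH CAN TYPED MEMORY GAIN? A GRAPH-CUT CHARACTERIZATION AND AN O(log b)-APPROXIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A typed memory routes each item to one of several mutually orthogonal subspaces and stores its projection there. Existing guarantees assume that the stream comes from such subspaces and that they can be recovered. We remove both assumptions. For every stream and every routing, the optimal coverage loss is determined, up to absolute constants, by a graph cut and explicit spectral tails. The edge weights are the squared entries of the square root of the Gram matrix. From this we obtain a polynomial-time algorithm that jointly chooses the routing, the subspaces, their number and ranks, and their retention policies. With at most $b$ coordinates per item and total rank at most $B$, it meets both budgets exactly and is within a factor $O(\log 2b)$ of the best typed memory. The factor is independent of the stream length, the dimension, the number of types and the spectrum. When $b=B$, it improves to an absolute constant. The gain of typing over the best flat store can therefore be certified from both sides before deployment. For general $b$, the Small-Set Expansion Hypothesis rules out a constant factor. Without orthogonality, every finite factor is NP-hard already at $b=3$.

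## 1 INTRODUCTION

**The problem.** Agent architectures often divide memory into specialized stores (Sumers et al., 2023; Wang & Chen, 2025). The SOMA paper (Anonymous, 2026) models these stores as complementary subspaces and asks when they beat a flat store with the same resources. It observes that a flat store can copy their statistical benefit. What remains specific to typing is that items occupy fewer coordinates and that each type has its own retention policy. In exchange, an item loses whatever lies outside its type. That paper leaves open how to tell whether some typing makes this exchange worthwhile, and how to find it. Its recovery bound is conditional, and its deployment rule is presented as a heuristic.

**A running example.** A coding agent stores stable documentation and short-lived build logs. If the two occupy orthogonal directions of the embedding space, separate decay rates cost no coverage. If each log has the same embedding as a documentation page of equal weight, separating them loses at least half of their energy. The drift statistics can be identical in the two cases. A correct test must look at retention and geometry together.

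**The challenge.** To certify that typing cannot help, one must rule out exponentially many routings, each with a nonconvex choice of subspaces. Fitting a union of subspaces is in general inapproximable (Megiddo & Tamir, 1982). Known approximation schemes take time exponential in the number and dimension of the subspaces (Deshpande et al., 2006).

**Our approach.** We show that complementarity turns the geometric problem into graph partitioning. One graph, computed before any types are chosen, prices the leakage of every routing. Up to an error controlled by the same cut, the rank of a type behaves like an additive vertex weight.

**Contributions.**

- We characterize the loss of every routing under rank budgets, with no assumption on the data (Theorem 1).
- We approximate the optimal typed memory within $O(\log 2b)$ without exceeding either budget (Theorem 2). To our knowledge, this is the first worst-case multiplicative guarantee for clustering into orthogonal subspaces of bounded dimension that runs in time polynomial in both their number and their dimension.
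- We show that the problem contains graph partitioning, and that orthogonality is what makes it approximable (Theorem 3).

## 2 METHOD

Matrix norms and inner products are Frobenius. We write $\mathrm{top}_k(M)$ for the sum of the $k$ largest squared singular values of $M$, and $\mathrm{tail}_k(M)=\|M\|^2-\mathrm{top}_k(M)$. Running times refer to exact real arithmetic, with eigendecompositions and polynomial-size linear programs as primitives.

### 2.1 Typed memories and their cost

As in Anonymous (2026), the recall target is carried by items $z_1,\dots,z_T\in\mathbb R^d$: it is $\Sigma_*=\sum_t w_tz_tz_t^\top$, with $w_t\ge0$. Let $X$ have columns $x_t=\sqrt{w_t}\,z_t$. The matrix $X$ is arbitrary.

**Definition 1 (Typed memory).** Let $1\le b\le B\le d$. A *$(b,B)$-memory* consists of a partition $\mathcal A$ of the items, called the routing, and mutually orthogonal subspaces $S_A$, $A\in\mathcal A$, with
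$$0\le\dim S_A\le b,\qquad \sum_A\dim S_A\le B.$$
Its *loss* is $\sum_A\sum_{t\in A}\mathrm{dist}(x_t,S_A)^2$.

When $\operatorname{tr}\Sigma_*=1$, the loss is one minus the retained-content coverage of Anonymous (2026).

To include dynamics, let $\Theta$ be a finite set of retention policies, and let $c_t(\theta)\ge0$ be the cost of holding item $t$ under policy $\theta$. For example, $\Theta$ may be a grid of decay rates and $c_t$ a weighted tracking error. Each type chooses one policy $\theta_A$, and
$$\mathrm{cost}=\mathrm{loss}+\sum_A\sum_{t\in A}c_t(\theta_A).$$
Let OPT be the least cost of a $(b,B)$-memory. The best target-aware flat store, with $b$ coordinates per item and one policy, costs
$$\mathrm{FLAT}=\mathrm{tail}_b(X)+\min_\theta\sum_tc_t(\theta).$$
The *gain of typing* is $G=\mathrm{FLAT}/\mathrm{OPT}$. This comparison always matches per-item storage. When $b=B$, it also matches total rank.

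### 2.2 The price of a routing is a cut

**Definition 2 (Typing graph).** Let $H=(X^\top X)^{1/2}$, and let $H_A$ be its principal submatrix on $A$. The *typing graph* has the items as vertices and edge weights $H_{st}^2$. Put
$$\partial(A)=\sum_{s\in A,\,t\notin A}H_{st}^2,\qquad \mathrm{cut}(\mathcal A)=\sum_{A\in\mathcal A}\partial(A),$$
$$\Phi_b(\mathcal A)=\mathrm{cut}(\mathcal A)+\sum_{A\in\mathcal A}\mathrm{tail}_b(H_A).$$

**Theorem 1 (Cut characterization).** *Fix any $X$ and any routing $\mathcal A$.*

*(i) Let $b_A\ge0$ be integers with sum at most $B\le d$, and put $q=\sum_A\mathrm{top}_{b_A}(H_A)$. Let $R$ be the largest value of $\|X\|^2-\mathrm{loss}$ over mutually orthogonal subspaces with $\dim S_A\le b_A$. Then*
$$q\le R\le\sqrt{q\cdot\mathrm{top}_B(X)}.$$

*(ii) The least loss $L(\mathcal A)$ of a $(b,B)$-memory with routing $\mathcal A$ satisfies*
$$\max\{\tfrac12\Phi_b(\mathcal A),\ \mathrm{tail}_B(X)\}\ \le\ L(\mathcal A)\ \le\ \Phi_b(\mathcal A)+\Big(\sqrt{\mathrm{cut}(\mathcal A)}+\sqrt{\mathrm{tail}_B(X)}\Big)^2.$$
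*If $b=B$, the term $\Phi_b(\mathcal A)$ on the right can be replaced by $\mathrm{cut}(\mathcal A)$. Subspaces achieving these upper bounds on the loss are computable in polynomial time.*

The proof is in Appendix C. At matched rank, the theorem describes when typing helps. For a policy assignment $f:[T]\to\Theta$, let $\mathrm{cut}(f)$ be the cut of its level sets, and let $c(f)=\sum_tc_t(f(t))$.

**Corollary 1 (Matched rank).** *If $b=B$, then $V/2\le\mathrm{OPT}\le6V$, where*
$$V=\mathrm{tail}_B(X)+\min_f\big[\tfrac12\mathrm{cut}(f)+c(f)\big].$$

Restricting this minimum to constant $f$ gives exactly FLAT. So the gain is large precisely when the spectral tail is small relative to FLAT and some policy assignment has both its cost and its cut small relative to FLAT.

### 2.3 Finding and certifying the best typing

**Theorem 2 (Main result).** *There are an absolute constant $C$ and a randomized algorithm, with expected running time polynomial in $T$, $d$ and $|\Theta|$, that on every input returns a $(b,B)$-memory with*
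$$\mathrm{cost}\le C\log(2b)\cdot\mathrm{OPT}.$$
*If $b=B$, the factor can be replaced by $14$.*

Only the running time is subject to chance: the inequality holds on every run. When $\mathrm{OPT}>0$, the computable number $\widehat G=\mathrm{FLAT}/\mathrm{cost}$ therefore satisfies
$$\widehat G\le G\le C\log(2b)\,\widehat G.$$
The returned memory witnesses the first inequality. The second bounds the gain of every $(b,B)$-memory, however it is trained.

**Corollary 2 (Orthogonal $K$-subspaces).** *Given any points, one can find in expected polynomial time at most $2K-1$ mutually orthogonal subspaces, each of dimension at most $b$ and of total dimension at most $Kb$, whose squared fitting error is within $O(\log 2b)$ of the best $K$ mutually orthogonal subspaces of dimension at most $b$.*

**Remark 1 (Label-free use).** Run the algorithm with content weights $\pi_t$ in place of $w_t$ and with no policy costs. For every target with $w_t\le L_*\pi_t$, the target-weighted loss is at most $CL_*\log(2b)$ times the optimal content-weighted loss. This follows by comparing the two losses item by item.

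**Outline of the algorithm.** We first replace rank by an additive mass (Lemma 1). A linear program then separates the stream into pieces of approximate rank $2b$ (Lemma 2). Within a piece, we reduce the rank to at most $4b$ without increasing the optimum (Lemma 3). We then reduce the number of items to $(4b)^4$ and partition this small instance by dynamic programming on trees (Lemmas 4–5). Two steps lose a factor $O(\log 2b)$, and Lemma 3 makes these losses add rather than multiply. Appendix D gives the details.

## 3 SHARPNESS AND HARDNESS

This section sets all policy costs to zero. The proofs are in Appendix E.

**Q1: Are the constants in the cut characterization sharp?** When $b=B=d$, Theorem 1 gives
$$\tfrac12\,\mathrm{cut}(\mathcal A)\le L(\mathcal A)\le2\,\mathrm{cut}(\mathcal A).$$

**Proposition 1.** *Neither $\frac12$ nor $2$ can be improved.*

**Q2: Can Theorem 2 be strengthened?** We consider a constant factor, overlapping types, and an exact cap on the number of types.

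**Theorem 3.**

*(i) Under the Small-Set Expansion Hypothesis, approximating OPT or $G$ within any constant factor is NP-hard.*

*(ii) If orthogonality is dropped from Definition 1, deciding whether $\mathrm{OPT}=0$ is NP-hard, even for $b=3$.*

*(iii) If orthogonality is kept and the number of types is also capped by an input $K$, deciding whether $\mathrm{OPT}=0$ is NP-hard.*

Part (i) embeds the problem of cutting a graph into pieces of at most $b$ vertices. Theorem 2 thus extends Lee's (2017) $O(\log b)$ guarantee for that problem from graphs to arbitrary vector data. Part (iii) explains why Corollary 2 allows extra types.

## 4 CONCLUSION

The coverage lost by separating a memory into types is governed by one graph on its items. Partitioning that graph gives a near-optimal typed memory and a bound on what any other typing could achieve. No generative model is needed. Complementarity also has a computational role: at $b=3$, it is the difference between a constant-factor approximation and none.

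## A LIMITATIONS AND SCOPE

The results concern coverage of a given weighted stream. They do not bound downstream task accuracy or the error of estimating weights and policy costs from probes. Adding policy costs to the coverage loss is our modelling choice. We have not optimized $C$ or run experiments. The upper certificate rules out large multiplicative gains and will not resolve small ones. Theorem 3 excludes a constant factor, but it does not show that $\log b$ is the optimal order.

## B RELATED WORK

**Subspace clustering.** Guarantees for sparse subspace clustering assume separated subspaces and well-distributed samples (Elhamifar & Vidal, 2013; Soltanolkotabi et al., 2014). Approximation schemes for arbitrary data have exponential parameter dependence (Deshpande et al., 2006). The closest worst-case result we know that exploits orthogonality is that of Charikar & Hu (2021). It gives a constant factor for nonnegative factorization with orthogonal factors, where each cluster has rank one.

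**State discrimination.** For a fixed routing, choosing the subspaces amounts to discriminating quantum states by a projective measurement. The numbers $H_{st}^2$ are the joint probabilities of the square-root measurement (Hausladen et al., 1996). Barnum & Knill (2002) proved that this measurement is nearly optimal among general measurements. The upper bound in Theorem 1(i) is a rank-constrained form of their inequality, proved by a Cauchy–Schwarz argument of Araki–Yamagami (1981) type. De la Salle (2022) orthogonalizes measurements by truncation followed by polar decomposition, and our construction follows that pattern. Theorem 1 adds the rank budgets and the sharp constant $2$. These works do not optimize the routing.

**Graph partitioning.** The plan of the algorithm follows Lee (2017). It uses spreading metrics (Even et al., 1999), the rounding of Calinescu et al. (2005), and then the trees of Räcke (2008). In the graph problem, a piece of size $b$ has $b$ vertices. Here a type of rank $b$ can contain arbitrarily many items at arbitrarily many scales. Lemmas 1, 2, 3 and 5 deal with this difference. The shrinkage in Lemma 3 is the one used in Frequent Directions (Liberty, 2013). Carathéodory compression is a standard coreset tool (Maalouf et al., 2019).

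## C PROOF OF THE CUT CHARACTERIZATION

**Theorem 1(i), lower bound.** In each block $H_A$, take $\min\{b_A,|A|\}$ leading orthonormal eigenvectors and pad them with zeros. Call these vectors $e_i$, their eigenvalues $\eta_i\ge0$, and the matrix they form $E$. Then $E^\top E=I$ and $q=\sum_i\eta_i^2$.

Since $E$ has at most $d$ columns, there is a polar decomposition $XE=UM$ with $U^\top U=I$ and $M=(E^\top H^2E)^{1/2}$. As $EE^\top\preceq I$,
$$M^2\succeq E^\top HEE^\top HE=(E^\top HE)^2.$$
The square root is operator monotone, so $M\succeq E^\top HE$. In particular $M_{ii}\ge\eta_i$.

Let $S_A$ be spanned by the columns $u_i$ of $U$ for which $e_i$ came from $A$. These subspaces are mutually orthogonal. Since $e_i$ is a unit vector supported on $A$,
$$\sum_{t\in A}\langle u_i,x_t\rangle^2\ge(u_i^\top Xe_i)^2=M_{ii}^2\ge\eta_i^2.$$
Summing over $i$ gives $R\ge q$.

**Theorem 1(i), upper bound.** Fix admissible subspaces, and let $Y$ have the projected items as columns. The retained energy is $\|Y\|^2=\langle X,Y\rangle$. Write $|Y|=(Y^\top Y)^{1/2}$, and take singular value decompositions $X=\sum_i\sigma_ia_iv_i^\top$ and $Y=\sum_j\sigma_j'a_j'v_j'^\top$. By Cauchy–Schwarz,
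$$\langle X,Y\rangle^2=\Big(\sum_{i,j}\sigma_i\sigma'_j\langle a_i,a'_j\rangle\langle v_i,v'_j\rangle\Big)^2\le\langle H,|Y|\rangle\,\langle|X^\top|,|Y^\top|\rangle.$$

For any matrix $D$ of rank at most $k$, we have $\langle M,D\rangle\le\sqrt{\mathrm{top}_k(M)}\,\|D\|$. By orthogonality, $|Y|$ is block diagonal with block ranks at most $b_A$. The first factor is therefore at most $\sqrt q\,\|Y\|$. Since $\operatorname{rank}Y\le B$, the second is at most $\sqrt{\mathrm{top}_B(X)}\,\|Y\|$. Hence $\|Y\|^2\le\sqrt{q\cdot\mathrm{top}_B(X)}$.

**Theorem 1(ii).** For any ranks $b_A$,
$$\|X\|^2-q=\mathrm{cut}(\mathcal A)+\sum_A\mathrm{tail}_{b_A}(H_A).\tag{1}$$
Part (i) gives $R\le(q+\|X\|^2)/2$, so the loss is at least half of (1). This is at least $\Phi_b(\mathcal A)/2$ when all $b_A\le b$. The loss is also at least $\mathrm{tail}_B(X)$, because $\operatorname{rank}Y\le B$.

For the upper bound, let $D=\bigoplus_AH_A$ and sort its eigenvalues, breaking ties in a fixed way. Keep an eigenvalue if it is among the first $b$ of its block and the first $B$ overall. This defines admissible ranks $b_A$, for which (1) is at most $\Phi_b(\mathcal A)+\mathrm{tail}_B(D)$. If $b=B$, the first condition is redundant and (1) equals $\mathrm{cut}(\mathcal A)+\mathrm{tail}_B(D)$.

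Finally, $\sqrt{\mathrm{tail}_B}$ is the distance to the matrices of rank at most $B$. Thus
$$\sqrt{\mathrm{tail}_B(D)}\le\|D-H\|+\sqrt{\mathrm{tail}_B(H)}=\sqrt{\mathrm{cut}(\mathcal A)}+\sqrt{\mathrm{tail}_B(X)}.$$
The construction in part (i) has loss at most (1), which completes the proof. ∎

**Corollary 1 (proof).** Let $f^*$ give each item the policy of its type in an optimal memory with routing $\mathcal A^*$. Then $\mathrm{cut}(f^*)\le\mathrm{cut}(\mathcal A^*)\le2L(\mathcal A^*)$. So for all $b\le B$,
$$\min_f\big[\tfrac12\mathrm{cut}(f)+c(f)\big]\le\mathrm{OPT},\qquad\mathrm{tail}_B(X)\le\mathrm{OPT}.\tag{2}$$
This gives $V\le2\,\mathrm{OPT}$. If $b=B$, routing by the level sets of any $f$ achieves
$$\mathrm{cost}\le3\,\mathrm{cut}(f)+2\,\mathrm{tail}_B(X)+c(f).\tag{3}$$
At the minimizing $f$, this is at most $6V$. ∎

## D THE ALGORITHM AND ITS ANALYSIS

Definition 2 makes sense for any positive semidefinite $N\times N$ matrix $H$. We write $\Phi_b(H;\mathcal A)$ when the matrix matters, and $\Phi_b^*(H)$ for the minimum over partitions.

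The number $\Phi_b(H;\mathcal A)$ is the squared distance from $H$ to the $\mathcal A$-block-diagonal matrices whose blocks have rank at most $b$. We use two consequences.

- **(F1)** $\sqrt{\Phi_b(H;\mathcal A)}$ is 1-Lipschitz in $H$.
- **(F2)** For any partition $\mathcal A$, we have $\sum_A\Phi_b^*(H_A)\le\Phi_b^*(H)$ and $\sum_A\mathrm{tail}_b(H_A)\le\mathrm{tail}_b(H)$. Both follow by restricting a nearest matrix to the sets $A\times A$.

### D.1 Rank as an additive mass

Write $H=\sum_{j=1}^N\sigma_jv_jv_j^\top$ with $(v_j)$ an orthonormal basis, and put $\mu_{tj}=v_j(t)^2$. Given fractions $\kappa_{tj}\in[0,1]$, define the *mass* and the *penalty* of item $t$ by
$$m_t=\sum_j\mu_{tj}\kappa_{tj}\in[0,1],\qquad r_t=\sum_j\mu_{tj}\sigma_j^2(1-\kappa_{tj}).$$
Let $m(A)$ and $r(A)$ denote their sums over $A$, and define
$$F_k(A)=\min_\kappa\{r(A):m(A)\le k\}.$$

**Lemma 1.** *For every set $A$ and integer $b\ge1$,*
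$$F_b(A)\le\mathrm{tail}_b(H_A)+\partial(A),\qquad\mathrm{tail}_b(H_A)\le4F_{b+1/2}(A)+4\,\partial(A).$$

*Proof.* Let $u_i$ be an orthonormal eigenbasis of $H_A$, padded with zeros, with eigenvalues $\eta_1\ge\eta_2\ge\cdots$. Put $p_{ij}=\langle u_i,v_j\rangle^2$ and $a_j=\sum_{t\in A}\mu_{tj}$. Then $\sum_jp_{ij}=1$ and $\sum_ip_{ij}=a_j$. The vector $(H-\eta_i)u_i$ is the part of $Hu_i$ outside $A$. Therefore
$$\sum_{i,j}p_{ij}(\sigma_j-\eta_i)^2=\sum_i\|(H-\eta_i)u_i\|^2=\partial(A).\tag{4}$$

Replacing $\kappa_{tj}$ by its $\mu_{tj}$-weighted average over $t\in A$ changes neither $m(A)$ nor $r(A)$. So we may take $\kappa_{tj}=\kappa_j$.

For the first inequality, choose $a_j\kappa_j=\sum_{i\le b}p_{ij}$. Then $m(A)\le b$ and
$$r(A)=\sum_{i>b}\|Hu_i\|^2\le\mathrm{tail}_b(H_A)+\partial(A).$$

For the second, assume $|A|>b$, since otherwise the tail is zero. Take any $\kappa$ with $m(A)\le b+\frac12$. The numbers $\phi_i=\sum_jp_{ij}\kappa_j$ lie in $[0,1]$ and sum to $m(A)$. Hence
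$$\sum_i\eta_i^2(1-\phi_i)\ge\mathrm{tail}_b(H_A)-\tfrac12\eta_{b+1}^2\ge\tfrac12\mathrm{tail}_b(H_A).$$
The left side equals $\sum_{i,j}p_{ij}(1-\kappa_j)\eta_i^2$. By $\eta_i^2\le2\sigma_j^2+2(\sigma_j-\eta_i)^2$ and (4), it is at most $2r(A)+2\partial(A)$. ∎

### D.2 Pieces of approximate rank 2b

**Lemma 2.** *In expected polynomial time one can find a partition $\mathcal A$ with $\Phi_{2b}(H;\mathcal A)\le O(\log2b)\,\Phi_b^*(H)$.*

*Proof. Relaxation.* Over pseudometrics $\rho$ on the items and $y_{tj}\in[0,1]$, minimize
$$\sum_{s,t}H_{st}^2\rho_{st}+\sum_{t,j}\mu_{tj}\sigma_j^2(1-y_{tj})$$
subject to
$$\sum_{t,j}\mu_{tj}(y_{tj}-\rho_{st})_+\le b\quad\text{for every item }s.$$
With auxiliary variables for the positive parts, this is a linear program of polynomial size. Write its optimum as $\Lambda=\Lambda_1+\Lambda_2$, according to the two sums.

An optimal partition gives a feasible point: take its 0–1 pseudometric and, in each part $A$, fractions attaining $F_b(A)$. Lemma 1 then gives $\Lambda\le2\Phi_b^*(H)$.

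Set $\kappa_{tj}=1$ if $y_{tj}\ge3/4$, and $\kappa_{tj}=0$ otherwise. Balls below are closed and taken in $\rho$. The objective and the constraints give
$$\sum_tr_t\le4\Lambda_2,\qquad m\big(\mathrm{Ball}(s,\tfrac14)\big)\le2b\quad\text{for all }s.\tag{5}$$

*Items with little nearby mass have little energy.* Call $t$ *light* if $m(\mathrm{Ball}(t,\frac1{20}))\le\frac14$, and *heavy* otherwise. Put
$$\omega_t=\sum_sH_{st}^2=\sum_j\sigma_j^2\mu_{tj}.$$
Split $H=H^{(1)}+H^{(0)}$, where $H^{(1)}_{st}=\sum_j\kappa_{sj}\sigma_jv_j(s)v_j(t)$. Cauchy–Schwarz gives $(H^{(1)}_{st})^2\le m_s\omega_t$. Orthonormality gives $\sum_t(H^{(0)}_{st})^2=r_s$.

Separate the indices $s$ outside and inside $\mathrm{Ball}(t,\frac1{20})$ to get
$$\omega_t\le20\sum_sH_{st}^2\rho_{st}+2\,m\big(\mathrm{Ball}(t,\tfrac1{20})\big)\,\omega_t+2\sum_s(H^{(0)}_{st})^2.$$
For light $t$, the middle term is at most $\omega_t/2$. Summing over these items gives
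$$\sum_{t\text{ light}}\omega_t\le40\Lambda_1+16\Lambda_2\le40\Lambda.\tag{6}$$

*Rounding.* Choose a maximal set of heavy items at pairwise distances greater than $\frac1{10}$, and call them centres. Their balls of radius $\frac1{20}$ are disjoint, and each has mass greater than $\frac14$. By (5), at most $8b$ centres lie within distance $\frac15$ of any item.

Draw a radius uniformly from $[\frac1{10},\frac15]$ and, independently, a uniform ordering of the centres. Assign each item to the first centre within that radius. Put the unassigned items in one further part $A_0$. By maximality they are all light, so (6) gives $\mathrm{tail}_{2b}(H_{A_0})\le40\Lambda$.

Fix a pair $s,t$. Sort the at most $16b$ centres that can reach it by their distance to $\{s,t\}$. If the pair is separated, the first centre in the random order that reaches either item reaches exactly one. For the $i$-th sorted centre to do this, the radius must fall in an interval of length at most $\rho_{st}$. That centre must also precede the $i-1$ closer ones. These events have joint probability at most $10\rho_{st}/i$.

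Thus $\mathbb E\,\mathrm{cut}(\mathcal A)\le10h\Lambda$, where $h=1+\ln(16b)$. Repeat the rounding until $\mathrm{cut}(\mathcal A)\le20h\Lambda$. By Markov's inequality, this takes at most two trials in expectation.

Every part other than $A_0$ has mass at most $2b$, by (5). Lemma 1, applied with $2b$, bounds its tail by $4r(A)+4\partial(A)$. Altogether,
$$\Phi_{2b}(H;\mathcal A)\le5\,\mathrm{cut}(\mathcal A)+16\Lambda+40\Lambda\le(100h+56)\Lambda.\qquad∎$$

### D.3 Reducing rank without increasing the optimum

**Lemma 3.** *Let $\xi$ be the $(4b+1)$-th largest eigenvalue of $H$, or zero if there is none. Let $H'=(H-\xi I)_+$. Then $\operatorname{rank}H'\le4b$, and*
$$\|H-H'\|^2\le2\,\mathrm{tail}_{2b}(H),\qquad\Phi_b(H';\mathcal A)\le\Phi_b(H;\mathcal A)\ \text{ for every }\mathcal A.$$

*Proof.* The rank bound is immediate. We have $\|H-H'\|^2=4b\xi^2+\mathrm{tail}_{4b}(H)$. The eigenvalues in positions $2b+1,\dots,4b$ are at least $\xi$, which gives the first inequality.

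Let $\Pi$ be the coordinate projector onto a set $A$. Then
$$2\,\partial(A)=\|H\Pi-\Pi H\|^2=\sum_{j,k}(\sigma_j-\sigma_k)^2(v_j^\top\Pi v_k)^2.$$
The map $\sigma\mapsto(\sigma-\xi)_+$ is 1-Lipschitz, so passing to $H'$ does not increase $\partial(A)$. Also $0\preceq H'_A\preceq H_A$, so it does not increase any eigenvalue of the block, and hence does not increase its tail. ∎

### D.4 Meeting the rank cap exactly

We use the following theorem of Räcke (2008), in the form given by Williamson & Shmoys (2011, §§15.2–15.3). For an $N$-vertex graph with nonnegative weights, one can compute in polynomial time a distribution over polynomially many weighted trees $\mathcal T$ on the same vertices such that, for all sets $A$,
$$\partial(A)\le\partial_{\mathcal T}(A)\ \text{ for each }\mathcal T,\qquad\mathbb E\,\partial_{\mathcal T}(A)\le\beta\,\partial(A),\qquad\beta=O(\log2N).$$
Here $\partial_{\mathcal T}(A)$ is the weight of the tree edges leaving $A$. For a disconnected graph, the trees of its components are joined by edges of weight zero.

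**Lemma 4.** *In polynomial time one can find $\mathcal A$ with $\Phi_b(H;\mathcal A)\le O(\log2N)\,\Phi_b^*(H)$.*

*Proof.* Assume $b<N$, since otherwise a single part has value zero. For $i=0,\dots,2N$, let $g_t(i)$ be the least penalty $r_t$ subject to $m_t\le i/(2N)$. This is a fractional knapsack problem.

For each tree $\mathcal T$, minimize
$$\sum_A\partial_{\mathcal T}(A)+\sum_tg_t(i_t)\tag{7}$$
over partitions into subtrees and integers $i_t$ with $\sum_{t\in A}i_t\le(2b+1)N$ in each part.

Dynamic programming solves this in polynomial time. Root the tree. At each vertex, record the least cost below it for each possible load $\sum i_t$ of the part containing that vertex. Attach its children one at a time, either paying twice the weight of the connecting edge to cut it or adding the two loads.

Let $\mathcal A^*$ attain $\Phi_b^*(H)$. Some tree satisfies $\sum_{A\in\mathcal A^*}\partial_{\mathcal T}(A)\le\beta\,\mathrm{cut}(\mathcal A^*)$. In each part choose masses attaining $F_b(A)$, and put $i_t=\lceil2Nm_t\rceil$. Each load is then at most $2Nb+N$. Splitting the parts into their components in the tree preserves feasibility and cuts no further tree edge. By Lemma 1, the least value $W$ of (7) over all the trees is at most $(\beta+1)\Phi_b^*(H)$.

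The partition attaining $W$ satisfies $\mathrm{cut}(\mathcal A)+\sum_AF_{b+1/2}(A)\le W$. The second inequality of Lemma 1 gives $\Phi_b(H;\mathcal A)\le5W$. ∎

**Lemma 5.** *If $H$ has rank $k\ge1$, the factor in Lemma 4 can be replaced by $O(\log2k)$.*

*Proof.* Assume $k>b$, since otherwise a single part has value zero. Write $H^2=Z^\top Z$, where $Z$ has columns $\zeta_t\in\mathbb R^k$. For a nonempty family $\mathcal P$ of mutually orthogonal projectors of rank at most $b$, define
$$\ell_Z(\mathcal P)=\sum_t\min_{P\in\mathcal P}\|\zeta_t-P\zeta_t\|^2,\qquad Q_Z(\mathcal P)=\sum_t\frac{\|\zeta_t\|^4-\sum_P\|P\zeta_t\|^4}{\|\zeta_t\|^2},$$
omitting zero columns.

For each $t$, the numbers $p_P=\|P\zeta_t\|^2/\|\zeta_t\|^2$ sum to at most one. Hence
$$1-p_{\max}\le1-\sum_Pp_P^2\le1-p_{\max}^2\le2(1-p_{\max}),$$
and so $\ell_Z\le Q_Z\le2\ell_Z$.

The quantity $Q_Z(\mathcal P)$ is a linear function of the tensor $\sum_t\zeta_t^{\otimes4}/\|\zeta_t\|^2$. By the conic Carathéodory theorem, there are weights $\alpha_t\ge0$, at most $k^4$ of them nonzero, for which the weighted sum is the same tensor. They are found by repeatedly eliminating a linear dependence.

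Let $Z'$ consist of the nonzero columns $\sqrt{\alpha_t}\,\zeta_t$, and put $\widetilde H=(Z'^\top Z')^{1/2}$. Then $Q_{Z'}=Q_Z$. Consequently $\ell_Z$ and $\ell_{Z'}$ are within a factor two of each other on every family $\mathcal P$.

Theorem 1(ii) with $B=d=k$ gives $\frac12\Phi_b^*(H)\le\min\ell_Z\le2\Phi_b^*(H)$, and likewise for $\widetilde H$ and $Z'$. Apply Lemma 4 to $\widetilde H$, with factor $\gamma=O(\log2k)$, and turn its partition into subspaces by Theorem 1. The resulting family satisfies
$$\ell_{Z'}(\mathcal P)\le2\gamma\,\Phi_b^*(\widetilde H)\le4\gamma\min\ell_{Z'}\le8\gamma\min\ell_Z\le16\gamma\,\Phi_b^*(H).$$
Route every column of $Z$ to its nearest subspace in $\mathcal P$. By Theorem 1(ii), this routing has
$$\Phi_b(H;\mathcal A)\le2\ell_Z(\mathcal P)\le64\gamma\,\Phi_b^*(H).\qquad∎$$

### D.5 Proof of Theorem 2

Minimizing $\frac12\mathrm{cut}(f)+c(f)$ is an instance of uniform metric labeling, for which Kleinberg & Tardos (2002) give a polynomial-time 2-approximation. By (2), it returns $f$ with
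$$\tfrac12\mathrm{cut}(f)+c(f)\le2\,\mathrm{OPT}.\tag{8}$$
If $b=B$, then (2), (3) and (8) give cost at most $14\,\mathrm{OPT}$. In general we proceed as follows.

**Algorithm 1.**

1. Compute $H=(X^\top X)^{1/2}$ and the partition $\mathcal A_1$ of Lemma 2.
2. For each $A\in\mathcal A_1$, shrink $H_A$ to $(H_A)'$ by Lemma 3.
3. Partition $A$ by applying Lemma 5 to $(H_A)'$, or leave it whole if $(H_A)'=0$. Call the result $\mathcal B_A$, and let $\mathcal A_2=\bigcup_A\mathcal B_A$.
4. Split each part of $\mathcal A_2$ by the value of $f$, obtaining $\mathcal A_3$. Give each type its value of $f$ as its policy.
5. Construct the subspaces for $\mathcal A_3$ by Theorem 1(ii).

Step 5 produces exactly orthogonal subspaces within both budgets. It remains to bound the cost.

By (F1) and Lemmas 3 and 5,
$$\begin{aligned}\Phi_b(H_A;\mathcal B_A)&\le2\|H_A-(H_A)'\|^2+2\,\Phi_b((H_A)';\mathcal B_A)\\&\le4\,\mathrm{tail}_{2b}(H_A)+O(\log2b)\,\Phi_b^*(H_A).\end{aligned}$$
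Sum over $A\in\mathcal A_1$, and use (F2) and then Lemma 2:
$$\begin{aligned}\Phi_b(H;\mathcal A_2)&=\mathrm{cut}(\mathcal A_1)+\sum_A\Phi_b(H_A;\mathcal B_A)\\&\le4\,\Phi_{2b}(H;\mathcal A_1)+O(\log2b)\,\Phi_b^*(H)\\&\le O(\log2b)\,\Phi_b^*(H).\end{aligned}$$
Theorem 1(ii) gives $\Phi_b^*(H)\le2\,\mathrm{OPT}$.

Step 4 adds at most $\mathrm{cut}(f)$ to the cut. By (F2), it does not increase the sum of the tails. So by Theorem 1(ii), (2) and (8),
$$\begin{aligned}\mathrm{cost}&\le3\,\Phi_b(H;\mathcal A_2)+3\,\mathrm{cut}(f)+2\,\mathrm{tail}_B(X)+c(f)\\&\le\big(O(\log2b)+14\big)\,\mathrm{OPT}.\qquad∎\end{aligned}$$

**Corollary 2 (proof).** Apply Theorem 2 with $B=\min\{Kb,d\}$ and zero policy costs. While two types have dimensions summing to at most $b$, merge them into their direct sum. This does not increase the loss. If $2K$ types remained, pairing them would give total dimension greater than $Kb$. ∎

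## E PROOFS FOR SHARPNESS AND HARDNESS

**Proposition 1 (proof).** In both examples, every item is its own type.

For the constant $\frac12$, take $d=1$ and $X=(\sqrt{1-\varepsilon},\sqrt\varepsilon)$ with $\varepsilon<\frac12$. Then $H=X^\top X$, the cut is $2\varepsilon(1-\varepsilon)$, and $L=\varepsilon$. Let $\varepsilon\to0$.

For the constant $2$, take $d+1$ vectors in $\mathbb R^d$ with Gram matrix $I-\mathbf 1\mathbf 1^\top/(d+1)$. This matrix is a projector, so it equals $H$. The total energy is $d$ and the cut is $d/(d+1)$.

At most $d$ items receive a nonzero subspace. Let $Z$ consist of $d$ items that include these, and put $S=ZZ^\top$. The matrix $Z^\top S^{-1/2}Z=(Z^\top Z)^{1/2}$ has constant diagonal by symmetry, and its trace is $s=d-1+(d+1)^{-1/2}$. Let $u_t$ be the normalized projection of $x_t$ onto its subspace, or zero if that projection vanishes. The nonzero $u_t$ are orthonormal. By Cauchy–Schwarz, the retained energy is
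$$\sum_t\langle u_t,x_t\rangle^2\le\sum_t(x_t^\top S^{-1/2}x_t)(u_t^\top S^{1/2}u_t)\le\frac{s^2}d=d-2+o(1).$$
Thus $L\ge2-o(1)$, while the cut tends to $1$. ∎

**Theorem 3(i) (proof).** Take a graph on $T$ vertices with edge weights $a_{st}$. Let SEP be the least weight of edges cut by a partition into parts of at most $b$ vertices.

Choose a symmetric rational matrix $D$ with zero diagonal and $a_{st}\le D_{st}^2\le2a_{st}$ for $s\ne t$. Set $X=\lambda I+D$ with a rational $\lambda>2\|D\|$, and let $B=d=T$. Then $X$ is positive definite, so $H=X$.

Every principal submatrix of $H$ has all its eigenvalues above $\|D\|$. A part with more than $b$ items therefore has tail greater than $\|D\|^2$, which is the value of $\Phi_b$ on singletons. Parts with at most $b$ items have zero tail. Hence $2\,\mathrm{SEP}\le\Phi_b^*(H)\le4\,\mathrm{SEP}$, and Theorem 1(ii) gives
$$\mathrm{SEP}\le\mathrm{OPT}\le8\,\mathrm{SEP}.$$

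We now use a theorem of Raghavendra et al. (2012), as stated by Austrin et al. (2011, §2.4). Under the Small-Set Expansion Hypothesis, there is $c>0$ such that, for all small $\varepsilon>0$, it is NP-hard to distinguish the following two cases for a regular graph:

- Some bisection cuts at most a $2\varepsilon$ fraction of the edges.
- Every set containing between $T/10$ and $9T/10$ vertices cuts at least a $c\sqrt\varepsilon$ fraction.

Take $b=T/2$. In the first case, SEP is at most a $2\varepsilon$ fraction of the edges. Any partition into parts of size at most $T/2$ has a union of parts of size between $T/4$ and $T/2$. So in the second case, SEP is at least a $c\sqrt\varepsilon$ fraction. The ratio is unbounded as $\varepsilon\to0$. Since FLAT is efficiently computable, the same hardness holds for $G$. ∎

**Theorem 3(ii) (proof).** It is NP-complete to decide whether the edges of a graph can be partitioned into triangles (Holyer, 1981). Given a graph with $B\ge3$ edges, give each vertex $u$ a coordinate vector $e_u$, padding so that $d\ge B$. For each edge $uv$, create the items $e_u+ie_v$, $i=1,\dots,B+1$. Let $b=3$.

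A triangle partition gives zero loss with total dimension $B$.

Conversely, suppose the loss is zero. There are at most $B$ nonzero subspaces, so two items of each edge $uv$ share one. That subspace contains $e_u$ and $e_v$, and we assign the edge to it. A subspace of dimension $k\in\{1,2,3\}$ contains at most $k$ coordinate vectors. It therefore receives at most $\binom k2\le k$ edges, and it receives $k$ only if they form a triangle. The dimensions sum to at most the number of edges. Hence every nonzero subspace receives a triangle. ∎

**Theorem 3(iii) (proof).** We adapt the packing obstruction of Andreev & Räcke (2006). It is strongly NP-hard to decide whether integers $n_1,n_2,\dots$ with sum $Kb$ fit into $K$ bins of capacity $b$. Let $B=d=Kb$. For each $i$, create $n_i$ linearly independent, pairwise non-orthogonal items on their own $n_i$ coordinates.

At zero loss, non-orthogonal items must share a type. Each group therefore lies in one type and uses $n_i$ of its dimensions. Thus zero loss is achievable with at most $K$ types exactly when the integers fit into the bins. ∎
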